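# PRACTICE HAS A CEILING: A SHORT PROOF OF THE EXACT LOCK-IN THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team that always fields its best lineup may lose the ability to train anyone in a new position. Anonymous (2027) proved that, for $n$ players of initial skill $\bar s$ and a tolerated relative loss $\varepsilon$, this happens exactly when $\varepsilon n<2(1-\bar s)$. We give a simpler proof of the full theorem. No skill can exceed that of a player who has held one position since the first round, and a two-player swap leaves $n-2$ players at this ceiling. Lock-in then follows from one limit, and its converse from one chain of inequalities that covers all rounds at once. The proof needs no critical skill level, no case split on $\varepsilon n$, and no tracking of the best lineup during training. It also extends to nonadditive team objectives and to teams with substitutes.

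## 1 INTRODUCTION

Teams improve at the positions they play, so each repetition of a lineup makes a change more expensive. In *Practice Makes Permanent*, Anonymous (2027) study a team that must stay within a factor $1-\varepsilon$ of its best current lineup. Their main result, Theorem 1, gives the exact tolerance below which greedy play eventually rules out all retraining. The harder half is the converse. A training lineup must remain acceptable for many rounds, while the training itself changes the benchmark.

For example, take five players of initial skill .40 and a tolerance of 24%. After any number of greedy rounds, let Cleo and Dev trade positions for good. In any later round, their three teammates have never moved and share some skill $d\le1$. Nobody has had more practice at anything, so no lineup is worth more than $5d$. Even if Cleo and Dev have learned nothing, the team is worth at least
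$$3d+.80\;\ge\;3.80\,d\;=\;.76\cdot5d .$$
The trade is therefore acceptable forever. The general converse is this same calculation.

This note makes two contributions:

- We prove the threshold theorem in full, boundary case included, directly from the definitions (Theorem 1; proof in Appendix B.1).
- We apply the same bound to other objectives and learning curves (Proposition 1), and to the converse for teams with a bench, which the original paper leaves open (Proposition 2).

**Relation to prior work.** The model and the theorem are due to Anonymous (2027). So are two ingredients we keep: a change of lineup moves at least two players, and a repeated swap serves as the training schedule. Their paper contains the only two proofs we know. Both show that the swap is affordable once, and then argue separately that it stays affordable. We replace these two steps with a single bound. Comparing an arbitrary schedule with uninterrupted repetition is familiar from work on rising rewards (Heidari et al., 2016; Caragiannis & Narang, 2023; Song et al., 2026). What we add is that such a comparison already gives the exact threshold (Appendix A).

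## 2 MODEL: SKILLS AS PRACTICE COUNTS

We use the model of Anonymous (2027) in the setting of their theorem, with equal initial skills and no forgetting. There are $n\ge2$ players and $n$ positions. In each round $t=0,1,\dots$ the team plays a *lineup*, a bijection from players to positions. Write $s_{i,r}(t)\in[0,1]$ for the skill of player $i$ at position $r$ at the start of round $t$, and set
$$P(L,t)=\sum_i s_{i,L(i)}(t),\qquad P^*(t)=\max_L P(L,t).$$

Fix a learning rate $\eta$, a tolerance $\varepsilon$ and a qualification bar $\theta$, all in $(0,1)$. Every skill starts at $\bar s\in[0,\theta)$. A played pair moves from skill $s$ to $s+\eta(1-s)$, and the other skills do not change. A pair played $k$ times therefore has skill
$$d(k)=1-(1-\bar s)(1-\eta)^k,\tag{1}$$
which increases strictly from $d(0)=\bar s$ to the limit 1.

**Definition 1 (Performance floor).** *A lineup $L$ is* floor-feasible *in round $t$ if $P(L,t)\ge(1-\varepsilon)P^*(t)$. A* continuation *from round $T$ is a choice of lineups for rounds $T,T+1,\dots$. It is floor-feasible if each lineup is floor-feasible in its own round.*

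**Definition 2 (Permanent loss).** *A pair $(i,r)$ is* qualified *when its skill is at least $\theta$. Position $r$ is* permanently lost *to player $i$ in round $T$ if no floor-feasible continuation from round $T$ has $(i,r)$ qualified in any round $t\ge T$.*

The *greedy* policy plays a lineup of value $P^*(t)$ in each round. Its arbitrary choice in round 0 is the *opening* $M$, and any other lineup is a *deviation*. The original statement concerns each player's desired positions. Ours treats all positions, and so covers every choice of desired sets.

## 3 WHEN THE CEILING DECIDES LOCK-IN

Before round $t$, no pair has been played more than $t$ times. Under every schedule, therefore,
$$\bar s\le s_{i,r}(t)\le d(t),\qquad\text{and so}\qquad P^*(t)\le n\,d(t).\tag{2}$$
We call $d(t)$ the *ceiling*.

**Theorem 1 (Exact lock-in threshold; Anonymous, 2027).** *Let the team follow the greedy policy.*

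- *(a) If $\varepsilon n<2(1-\bar s)$, there is a round from which on no deviation is ever floor-feasible. From that round on, each player has permanently lost every position except their opening one.*
- *(b) If $\varepsilon n\ge2(1-\bar s)$, no position is ever permanently lost. For every round $T$ and every pair $(i,r)$, some floor-feasible continuation from round $T$ qualifies $(i,r)$.*

Both parts compare $(1-\varepsilon)\,n\,d(t)$ with the single quantity
$$v(t)=(n-2)\,d(t)+2\bar s,$$
the value of $n-2$ players at the ceiling and two beginners. A first deviation is worth *at most* $v(t)$, which gives (a). A swap, however long it has been running, is worth *at least* $v(t)$, which gives (b). Appendix B.1 has the complete proof.

## 4 DOES THE CEILING REACH FURTHER?

The proof needs neither the exponential form of (1) nor the additivity of team value. Let $d$ be any strictly increasing learning curve in $[0,1]$ with $d(0)=\bar s<\theta<d_\infty:=\lim_k d(k)$. Let a lineup's value be $F$ of its $n$ fielded skills, where $F\ge0$ is symmetric and nondecreasing in each argument. Put
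$$u_F(t)=F\big(d(t),\dots,d(t)\big),\qquad v_F(t)=F\big(\bar s,\bar s,d(t),\dots,d(t)\big).$$

**Proposition 1 (Other objectives and curves).** *Suppose that, for $t\ge1$, we have $v_F(t)<u_F(t)$ and the ratio $v_F(t)/u_F(t)$ is nonincreasing with limit $\rho$. Then the conclusion of Theorem 1(a) holds if $\varepsilon<1-\rho$, and that of Theorem 1(b) holds if $\varepsilon\ge1-\rho$.*

For the sum, the minimum and the sum of square roots, the thresholds are respectively
$$\frac2n\Big(1-\frac{\bar s}{d_\infty}\Big),\qquad 1-\frac{\bar s}{d_\infty},\qquad \frac2n\Big(1-\sqrt{\bar s/d_\infty}\Big).$$
At $d_\infty=1$, the last two are the values that Anonymous (2027, Appendix G) obtain as limiting cost ratios and check by simulation.

Now return to the sum and the curve (1), and add a *bench*: there are $n\ge2$ positions but more than $n$ players, and only fielded players contribute and learn. Anonymous (2027, Appendix B.2) show lock-in for $\varepsilon n<1-\bar s$. They report an unreachable pair in an example at equality, and leave larger tolerances open.

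**Proposition 2 (Converse with a bench).** *If there is a bench and $\varepsilon n>1-\bar s$, then from every round of greedy play, each pair can be qualified by some floor-feasible continuation.*

A starter who wants a new position first lets a substitute learn the old one. Both propositions are proved in Appendix B.

## 5 CONCLUSION

The lock-in threshold comes from comparing two teams: one with every player at the ceiling, and one with two of them replaced by beginners. The ratio of their values never drops below its limit $1-2(1-\bar s)/n$. Retraining remains possible exactly when the floor admits that limit.

## LLM USAGE STATEMENT

This note, including its proofs, was written by the language model Claude. The proofs have not been formally verified.

## SCOPE STATEMENT

We reprove Theorem 1 of Anonymous (2027) and use no cited result in doing so. We do not revisit that paper's separate results on rotation, noisy tryouts or scheduling complexity.

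---

Appendix A compares our proof with the earlier ones. Appendix B contains all proofs.

## A RELATED WORK IN DETAIL

**The two earlier proofs.** Anonymous (2027) prove the theorem directly in their Appendices B.1–B.2. Their robustness argument in Appendix B.3 gives a second proof when the perturbation is zero. Both follow a lineup's *deficit* $P^*-P$ and the team's *budget* $\varepsilon P^*$ over time.

| Step | Direct proof | Robustness proof | This note |
|---|---|---|---|
| Deviations become infeasible | Critical skill $2\bar s/(2-\varepsilon n)$ | Sign of an affine function at 1 | One limit |
| They stay infeasible | Slopes of deficit and budget | Slope of that function | The same limit |
| The first swap is feasible | Cases $\varepsilon n\ge2$ and $\varepsilon n<2$ | The same two cases | Chain (4) |
| The benchmark during training | Exact optimum, from row maxima | Cancellation of shared pairs against each lineup | Ceiling (2) |
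| Later swaps are feasible | Monotone deficit and budget | Monotone deficit and budget | The same chain |

The main saving is in part (b). Our feasibility argument ignores when the swap began, how far the two trainees have progressed, and which lineup is currently best.

The earlier bookkeeping does yield a further fact that the ceiling does not. Below the threshold, a swap begun while it is still affordable can be sustained (their Proposition 1). That statement is not part of Theorem 1.

**Rising rewards.** For nondecreasing rewards and a known horizon, Heidari et al. (2016) show that repeating one arm is optimal. Caragiannis & Narang (2023, proof of Theorem 2) obtain the analogue for matchings from an upper bound that a constant matching attains. This is the closest precedent we know for (2). Song et al. (2026) prove optimality of a constant policy for additive combinatorial rewards, and also study monotone objectives like those of Proposition 1. These results concern cumulative reward and impose no floor on individual rounds.

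## B COMPLETE PROOFS

### B.1 PROOF OF THEOREM 1

Suppose only the opening $M$ has been played before round $t$. Any other lineup moves at least two players to positions they have never played, so
$$P^*(t)=P(M,t)=n\,d(t),\qquad P(L,t)\le v(t)=(n-2)\,d(t)+2\bar s\quad\text{for }L\ne M.\tag{3}$$
Since $v(t)<n\,d(t)$ for $t\ge1$, greedy plays $M$ in every round.

*Part (a).* The hypothesis reads $n-2+2\bar s<(1-\varepsilon)n$. Since $d(t)\to1$, there is a $T$ such that $v(t)<(1-\varepsilon)\,n\,d(t)$ for all $t\ge T$. By (3), a first deviation in any such round violates the floor. Hence the only floor-feasible continuation from any such round repeats $M$ forever, and every pair outside $M$ stays at $\bar s<\theta$.

*Part (b).* The hypothesis reads $n-2+2\bar s\ge(1-\varepsilon)n$. Given $T$ and $(i,r)$, obtain $L$ from $M$ by swapping $i$ with the holder of $r$ (so $L=M$ if $i$ holds $r$). Play $L$ in every round $t\ge T$. At least $n-2$ players never move, so (2) and $d(t)\le1$ give
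$$P(L,t)\;\ge\;(n-2)\,d(t)+2\bar s\;\ge\;(n-2+2\bar s)\,d(t)\;\ge\;(1-\varepsilon)\,n\,d(t)\;\ge\;(1-\varepsilon)P^*(t).\tag{4}$$
The continuation is thus floor-feasible. It qualifies $(i,r)$ because $s_{i,r}(t)\ge d(t-T)\to1>\theta$. $\square$

### B.2 PROOF OF PROPOSITION 1

By symmetry and monotonicity of $F$, the bounds (2) and (3) hold with $u_F(t)$ in place of $n\,d(t)$ and $v_F(t)$ in place of $v(t)$. Since $v_F(t)<u_F(t)$ for $t\ge1$, greedy repeats $M$.

If $\rho<1-\varepsilon$, then $v_F(t)<(1-\varepsilon)u_F(t)$ for all large $t$, and part (a) follows as above.

If $\rho\ge1-\varepsilon$, the repeated swap $L$ satisfies
$$P(L,t)\ge v_F(t)\ge\rho\,u_F(t)\ge(1-\varepsilon)P^*(t)\qquad(t\ge T).$$
For $t\ge1$, the middle inequality holds because the ratio is nonincreasing with limit $\rho$. For $t=0$, it holds because $v_F(0)=u_F(0)\ge0$ and $\rho<1$. The target skill tends to $d_\infty>\theta$. $\square$

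### B.3 PROOF OF PROPOSITION 2

The bound (2) still holds. Every deviation fields a pair outside the opening, so greedy repeats the opening, and this qualifies the opening pairs.

To train a bench player at any position, substitute them for its holder from the given round on. The other $n-1$ starters never move, so in each such round the lineup is worth at least
$$(n-1)\,d(t)+\bar s\;\ge\;(n-1+\bar s)\,d(t)\;\ge\;(1-\varepsilon)P^*(t).$$

To train a starter $i$ at $r\ne M(i)$, first substitute a bench player $b$ for $i$ in this way. Since $n-1+\bar s>(1-\varepsilon)n$, the skill of $b$ at $M(i)$ eventually reaches a value $x$ with $n-2+x+\bar s\ge(1-\varepsilon)n$. From then on, keep $b$ there and substitute $i$ for the holder of $r$. The other $n-2$ starters never move, so the lineup is always worth at least
$$(n-2)\,d(t)+x+\bar s\;\ge\;(n-2+x+\bar s)\,d(t)\;\ge\;(1-\varepsilon)P^*(t).$$
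In both cases the target pair is played in all but finitely many rounds, so it qualifies. $\square$
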